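# The Limits of Fusion Moves for MAP Estimation of Semi-Metric MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the hierarchical graph cuts of Kumar and Koller can be improved by reorganizing their moves. Their method has approximation ratio $O(D)$, where $D$ is the least distortion with which a mixture of hierarchically well-separated trees approximates the label distance. We compare it with every *fusion algorithm*, that is, every procedure that starts from the constant labelings and repeatedly combines two labelings into one that is no worse than either. For every metric, we prove that all such algorithms have worst-case ratio $\Omega(D/\log 2D)$, even with unlimited time. For semi-metrics that are non-decreasing functions of $|i-j|$ the bound is $\Omega(D)$, and for arbitrary semi-metrics it is $\Omega(\sqrt{D/\log 2D})$. In particular, the best ratio for the linear metric on $H$ labels is $\Theta(\log H)$, although a single $st$-MINCUT solves that problem exactly. If $k$ labelings may be fused at once, the best ratio is $\Theta(\log H/\log k)$ for the linear metric, and remains $\Omega(\log(H/k))$ for some other metrics. No complexity assumption is used.

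## 1 Introduction

Move making algorithms are a standard tool for *maximum a posteriori* (MAP) estimation in large Markov random fields (MRFs). Many of them rest on one operation, known as *fusion*: given two labelings, let every variable choose between its two labels so as to minimize the energy. The $\alpha$-expansion algorithm [2] fuses the current labeling with a constant one. Kumar and Koller [14] showed that the order of the fusions matters a great deal. They approximate the label distance by a mixture of hierarchically well-separated trees (HSTs), fuse labelings from the leaves of each tree to its root, and then fuse the results. For a metric on $H$ labels this gives the ratio $O(\log H)$, which is also the worst-case guarantee of the linear programming (LP) relaxation.

We consider whether a better organization of the fusions can give a better ratio. There is reason to hope so. The LP relaxation is exact for the linear metric, and loses only a constant for the truncated linear metric [5], whereas HSTs lose a logarithm for both. There are also many options to try. Kumar and Koller use the true distance inside the moves and choose new trees from the current labeling, and they suggest exploring other hierarchies. One could also let clusters overlap, reuse intermediate labelings, or solve the non-submodular fusions exactly.

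We show that all these options together gain very little in the worst case, provided that the algorithm starts from constant labelings and that no fusion returns a labeling worse than one of its inputs. On *every* metric, hierarchical graph cuts with an optimal mixture are within a factor $O(\log\log H)$ of the best such algorithm. For non-decreasing functions of $|i-j|$, which include the truncated convex models, they are within a constant factor.

The proofs construct MRFs on which no fusion of constant labelings makes progress, although a far better labeling exists. For ordered labels these MRFs are explicit chains. For a general metric we search for them with a linear program, and show that if none exists then the dual solution can be rounded to a good mixture of HSTs.

## 2 Related Work

Earlier lower bounds fall into two groups. The first concerns particular algorithms. Delong *et al.* [7] analyze hierarchical fusion on a given tree, and Kumar [13] gives tight bounds for several move making algorithms that imitate rounding procedures. General fusion moves [17] accept arbitrary proposals and come with no general guarantee [21]. We are not aware of an earlier logarithmic lower bound that covers all ways of scheduling fusions, or of one that follows the HST distortion from metric to metric.

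The second group concerns the problem itself. Metric labeling has no constant-factor approximation unless P = NP [6]. Its LP relaxation has integrality gap $\Omega(\log H)$ [11], and such gaps imply hardness under the Unique Games Conjecture [19]. These results use specially chosen metrics. They do not apply to tractable metrics, or to algorithms without a time limit.

We borrow several tools. The condition on prizes in §4.2 is the one used to analyze the nearest neighbor tour in [20]. The dual objects of §5 are an order-constrained form of $\ell_1$-oblivious routings. Such routings are commonly built from random partitions [16, 22], and we need the opposite direction. Our rounding combines the farthest-first order [9], shared random samples [12], a random radius [3], and a telescoping sum of logarithms [8]. Section 6 uses the metrics of Charikar *et al.* [4].

## 3 Preliminaries

Let $\mathcal L=\{0,\dots,H-1\}$ with $H\ge2$. A semi-metric $d$ on $\mathcal L$ is symmetric, zero on the diagonal and positive elsewhere. An MRF on a graph $(\mathcal V,\mathcal E)$ gives a labeling $f:\mathcal V\to\mathcal L$ the energy

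$$Q(f)=\sum_{a\in\mathcal V}\theta_a(f(a))+\sum_{\{a,b\}\in\mathcal E}w_{ab}\,d(f(a),f(b)),$$

where $\theta_a(i)\ge0$ and $w_{ab}\ge0$. We write $\bar i$ for the constant labeling with value $i$, and $w(\partial S)$ for the weight of the edges with exactly one end in $S$. All implied constants are absolute.

**Trees.** A 2-HST [1, 14] is a rooted tree $T$ with the labels as leaves. The edges from a node to its children have a common length, and lengths shrink by a factor of at least 2 on the way down. Its path metric $d^T$ *dominates* $d$ if $d^T\ge d$. The optimal distortion is

$$D(d)=\inf\ \max_{i\ne j}\ \frac{\mathbb E\,d^T(i,j)}{d(i,j)},$$

with the infimum taken over distributions on dominating 2-HSTs. For metrics, $D(d)=O(\log H)$ [8].

It suffices to construct ultrametrics. Given an ultrametric $u$, take the classes of the relation $u\le2^s$ as the nodes of level $s$, and give the edges below them length $2^{s-1}$. This 2-HST satisfies $u\le d^T\le4u$. Hence:

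**Observation 3.1:** If a random ultrametric $u$ always dominates $d$ and $\mathbb E\,u\le Kd$, then $D(d)\le4K$.

**Fusion algorithms.** A *crossover* of $f_1,\dots,f_k$ is a labeling $g$ with $g(a)\in\{f_1(a),\dots,f_k(a)\}$ for all $a$. A *$k$-ary fusion algorithm* keeps a pool that initially contains the constant labelings. In one step it selects at most $k$ members and adds a crossover of them whose energy is at most that of each selected member. It finally returns a member of the pool. Its choices may depend on the whole MRF, and neither the number of steps nor their cost is limited.

Call a labeling *$k$-reachable* if some sequence of steps produces it. Define

$$F_k(d)=\sup\ \frac{\min\{Q(f): f\text{ is }k\text{-reachable}\}}{\min_fQ(f)},$$

over all MRFs with distance $d$ and positive optimum. This is the best worst-case ratio of any $k$-ary fusion algorithm. We write $F=F_2$. The analysis of hierarchical graph cuts gives the following bound, which we prove in Appendix A for completeness.

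**Theorem 3.2 (after [14]):** For every semi-metric, $F(d)\le4D(d)$.

## 4 The Lower Bound for Ordered Labels

We first give a condition under which fusion cannot get started. We then meet it with a chain.

### 4.1 Locked MRFs

Call an MRF on a connected graph *$k$-locked* if every labeling $g$ with at most $k$ distinct labels satisfies

$$Q(g)\ \ge\ \min\{Q(\bar i): g\text{ uses label }i\}.\tag{1}$$

Suppose that all constant labelings have positive energy, and add $\varepsilon>0$ to every edge weight. The constant labelings keep their energies, the optimum is positive, and (1) becomes strict for non-constant $g$. A non-constant crossover of at most $k$ constant labelings is therefore worse than one of its inputs. By induction, only constant labelings are $k$-reachable. Letting $\varepsilon\to0$ gives the following lemma, which is trivial if some constant labeling has zero energy.

**Lemma 4.1:** In a $k$-locked MRF, every labeling $f$ satisfies $\min_iQ(\bar i)\le F_k(d)\,Q(f)$.

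This argument examines only steps whose inputs are constant. Fusing two constant labelings is a submodular problem, so the treatment of non-submodular moves is irrelevant. The argument also survives if a step uses a distance that dominates $d$, since this can only raise the energy of non-constant labelings. Our lower bounds therefore cover the method of [14] with either tree distances or true distances, with any number of trees, and with its hard EM refinement. We require only that each run of $\alpha$-expansion starts from one of the labelings being combined.

Nor does it help to add to the pool the labeling that minimizes each unary potential separately. Split every variable into two copies joined by a very heavy edge. Let the second copy carry the cost of label 0, and the first copy all other costs. After an arbitrarily small perturbation, the first copies prefer label 0 and the second copies prefer label 1. A crossover of this proposal with constant labelings either cuts a heavy edge or is a crossover of the constant labelings alone.

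### 4.2 The Chain Construction

Choose distinct labels $x_0,\dots,x_n$ and *prizes* $\pi_0,\dots,\pi_n\ge0$ with sum $\Pi$. All other labels have prize zero. Form a chain of variables $0,\dots,n$ with unit edge weights. Variable $a$ pays nothing for label $x_a$, and pays $\pi_a$ for any other label.

The constant labeling $\bar x_a$ has energy $\Pi-\pi_a$. A labeling that uses two labels saves at most their two prizes, and pays their distance on at least one edge. The chain is thus 2-locked if the smaller of two prizes never exceeds the distance between their labels. We apply Lemma 4.1 with $f(a)=x_a$.

**Lemma 4.2:** If $\min\{\pi_a,\pi_b\}\le d(x_a,x_b)$ for all $a\ne b$, then

$$F(d)\ \ge\ \frac{\Pi-\max_a\pi_a}{\sum_{a=1}^n d(x_{a-1},x_a)}.$$

For example, take the linear metric on $\{0,\dots,4\}$ with prizes $4,1,2,1,4$. The best constant labeling has energy 8, while the labeling $(0,1,2,3,4)$ has energy 4. Extending this pattern to $2^m+1$ labels gives the ratio $1+m/2$.

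Now let $d(i,j)=\psi(|i-j|)$ for a non-decreasing $\psi$. Put $\psi(x)=\psi(H-1)$ for $x\ge H$, and define

$$\Lambda=\max_{1\le\ell<H}\ \sum_{s\ge0}\frac{\psi(2^s\ell)}{2^s\,\psi(\ell)}.\tag{2}$$

Fix $\ell$ and let $n=\lfloor(H-1)/\ell\rfloor$. We bound the sum in (2) using two chains.

In the first chain, $x_a=a\ell$ and $\pi_0=\psi(n\ell)$. For $a\ge1$ we set $\pi_a=\psi(2^{v(a)}\ell)$, where $2^{v(a)}$ is the largest power of 2 dividing $a$. Lemma 4.2 applies, because $2^{v(a)}\le a$ and $2^{\min\{v(a),v(b)\}}$ divides $a-b$. If $2^s\le n$, then the number of indices $1\le a\le n$ with $v(a)=s$ is $\lfloor(n/2^s+1)/2\rfloor\ge n/(3\cdot2^s)$. The terms of (2) with $2^s\le n$ therefore sum to at most $3F(d)$.

The remaining terms have $2^s\ell>H-1$, so they sum to at most $2\ell\psi(H-1)/((H-1)\psi(\ell))$. The second chain runs from label 0 to label $H-1$ in at most $2(H-1)/\ell$ steps of size at most $\ell$. It has prize $\psi(H-1)$ at both ends and zero elsewhere. By Lemma 4.2, the remaining terms sum to at most $4F(d)$.

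Hence $\Lambda\le7F(d)$. Randomly shifted intervals give $D(d)\le16\Lambda$ (Appendix A), and we obtain the following.

**Theorem 4.3:** If the semi-metric $d$ is a non-decreasing function of $|i-j|$, then

$$\Lambda/7\ \le\ F(d)\ \le\ 4D(d)\ \le\ 64\Lambda.$$

The lower bound is witnessed by chains with equal edge weights and at most $H$ variables.

Table 1 evaluates $\Lambda$ for the common models. In its first two rows, fusion is worse than other graph cut methods by an unbounded factor.

| $\psi(x)$ | Best fusion algorithm | Other graph cut methods |
|---|---|---|
| $x$ | $\Theta(\log H)$ | exact [10] |
| $\min\{x,M\}$, $\ 2\le M<H$ | $\Theta(\log M)$ | $2+\sqrt2$ [15] |
| $\min\{x^2,M\}$, $\ 1\le M\le(H-1)^2$ | $\Theta(\sqrt M)$ | $O(\sqrt M)$ [15] |

Table 1: *Worst-case approximation ratios. The middle column follows from Theorem 4.3.*

## 5 The Lower Bound for General Distances

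For an arbitrary distance there is no obvious hard MRF to write down. We proceed in two steps: (i) search for one by linear programming; and (ii) convert the dual solution into a mixture of trees.

### 5.1 Searching for a Locked MRF

Fix a linear order $\prec$ on the labels, with first element $o$. For each pair $i\prec j$, introduce an *arc* $e$ with tail $j$, head $i$ and length $d(e)=d(i,j)$. Consider MRFs on the complete graph with $\mathcal V=\mathcal L$ and $\theta_a(a)=0$. We treat the other unary potentials and the edge weights as non-negative unknowns:

$$\begin{aligned}\text{maximize}\quad&\sum_a\theta_a(o)\\
\text{subject to}\quad&\sum_{a\in S}\big(\theta_a(i)-\theta_a(j)\big)\le d(i,j)\,w(\partial S)\qquad(i\prec j,\ S\subseteq\mathcal V),\\
&\sum_{\{a,b\}}w_{ab}\,d(a,b)\le1.\end{aligned}\tag{3}$$

The first constraint says that changing $\bar i$ to $j$ on $S$ does not lower the energy. Every feasible MRF is therefore 2-locked, and the case $S=\mathcal V$ shows that $\bar o$ is a best constant labeling. The labeling $f(a)=a$ has energy at most 1. By Lemma 4.1, the value of (3) is at most $F(d)$.

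By LP duality there are multipliers $y_{e,S}\ge0$ for the first constraints with the following two properties. Put $\phi_a(e)=\sum_{S\ni a}y_{e,S}$, and regard $\phi_a$ as a flow on the arcs.

- The dual constraint of $\theta_a(x)$, for $x\ne a$, says that the net inflow of $\phi_a$ at $x$ is non-negative, and is at least 1 if $x=o$.
- The dual constraint of $w_{ab}$ says that $\sum d(e)\,y_{e,S}\le F(d)\,d(a,b)$, where the sum is over all arcs $e$ and all sets $S$ containing exactly one of $a,b$.

The sum in the second property is at least $\sum_ed(e)|\phi_a(e)-\phi_b(e)|$. To treat $o$ like the other labels, we add an *exit arc* of infinite length from $o$ to a point outside $\mathcal L$. Every $\phi_a$ carries exactly one unit on it, so it is omitted from sums of differences.

We call a family of non-negative flows $(\phi_a)_{a\in\mathcal L}$, each with one unit on the exit arc, a *$C$-routing* if:

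- **(R1)** the inflow of $\phi_a$ is at least its outflow at every label other than $a$;
- **(R2)** $\sum_e d(e)\,|\phi_a(e)-\phi_b(e)|\le C\,d(a,b)$ for all $a,b$.

We have shown the following.

**Lemma 5.1:** For every semi-metric $d$, every order of the labels admits an $F(d)$-routing.

### 5.2 Rounding a Routing to a Mixture of Trees

Let $d$ be a metric. We use the *farthest-first order*, in which $o$ is arbitrary and each subsequent label is as far as possible from the set of earlier labels. Suppose that this order admits a $C$-routing, with $C\ge1$.

The idea is that each label samples a nearby arc of its own flow. By (R2), close labels tend to obtain the same sample, so the samples define a clustering. The difficulty lies in the word "nearby". If it is measured with $d$, a pair $a,b$ pays about $d(a,b)$ at every scale, and the number of scales is not bounded in terms of $C$. We therefore measure it with the flows themselves.

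For a scale $R>0$, define

$$c_R(e)=\begin{cases}\min\{d(e),R\}&\text{if }d(e)>R/(4C),\\0&\text{otherwise,}\end{cases}$$

$$\eta_R(a,b)=\sum_ec_R(e)\,|\phi_a(e)-\phi_b(e)|,\qquad \rho_a(x)=\min_{y\in\mathcal L}\{4\eta_R(a,y)+d(y,x)\}.$$

Let $\Omega$ be the set of pairs $(e,z)$, where $e$ is an arc (possibly the exit arc) and $0\le z\le\max_{a,e'}\phi_a(e')$. Give it the measure $c_R(e)\,dz$. The partition at scale $R$ is obtained as follows:

- Choose $t$ uniformly from $[R,2R)$.
- For each label $a$, let $A_a(t)=\{(e,z):\ \rho_a(\mathrm{tail}(e))\le t,\ z<\phi_a(e)\}$.
- Draw a sequence of independent samples from the normalized measure on $\Omega$. Each label $a$ picks the first sample that lies in $A_a(t)$.
- Group together the labels that pick the same sample.

We do this for every $R=4^s$ with $s\in\mathbb Z$, using the trivial partition once $R$ reaches the diameter of $\mathcal L$. For $a\ne b$, let $u(a,b)$ be 24 times the largest scale that separates them. Appendix B shows that $u$ is a dominating ultrametric with $\mathbb E\,u\le O(C\log2C)\,d$. Observation 3.1 then gives:

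**Theorem 5.2:** If the farthest-first order of a metric $d$ admits a $C$-routing with $C\ge1$, then $D(d)=O(C\log2C)$.

### 5.3 The Resulting Bounds

For a metric, Lemma 5.1 and Theorem 5.2 give $D=O(F\log2F)$. Together with $F\le4D$, this yields our main result.

**Theorem 5.3:** For every finite metric $d$,

$$\Omega\!\left(\frac{D(d)}{\log 2D(d)}\right)\ \le\ F(d)\ \le\ 4D(d).$$

Since $D(d)=O(\log H)$, the two sides differ by a factor $O(\log\log H)$.

Now let $d$ be a semi-metric, and let $\hat d\le d$ be its shortest path metric. Apply Lemma 4.2 to a shortest path from $i$ to $j$, with prize $d(i,j)$ at both ends and zero elsewhere. This gives $d\le F(d)\,\hat d$.

Next, apply Lemma 5.1 to $d$ with the farthest-first order of $\hat d$. The left side of (R2) satisfies the triangle inequality in $a,b$, so it is at most $F(d)\,\hat d(a,b)$. It does not increase when $d(e)$ is replaced by $\hat d(e)$. The same flows are therefore an $F(d)$-routing for $\hat d$. Theorem 5.2 supplies trees for $\hat d$, and after scaling by $F(d)$ they dominate $d$. Hence $D=O(F^2\log2F)$.

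**Theorem 5.4:** For every finite semi-metric, $F(d)=\Omega\big(\sqrt{D(d)/\log2D(d)}\big)$. In particular, a family of semi-metrics admits a binary fusion algorithm with constant ratio if and only if it admits mixtures of HSTs with constant distortion.

## 6 Fusing Many Labelings

We now allow up to $k$ labelings to be fused in one step, where $2\le k\le H$.

**The Linear Metric.** Let $m=\lfloor\log_k(H-1)\rfloor$ and $n=k^m$. Use the chain of §4.2 with $x_a=a$. Let $2\pi_a$ be the largest of $1,k,\dots,k^m$ that divides $a$.

Consider a non-constant labeling with at most $k$ labels, whose largest and smallest labels differ by $L$. Its pairwise energy is at least $L$. Choose $t$ with $k^t\le L<k^{t+1}$, and set aside one of its labels of largest prize. At most one of its labels is a multiple of $k^{t+1}$, so every remaining prize is at most $k^t/2$. At most $L/k^t$ of the remaining prizes equal $k^t/2$. The others number fewer than $k$, and each is at most $k^{t-1}/2$. The remaining prizes thus total at most $L$, and the chain is $k$-locked.

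The best constant labeling has energy $\frac n2\big(1+m(1-1/k)\big)\ge n(m+2)/4$, and the labeling $f(a)=a$ has energy $n$. Lemma 4.1 gives the lower bound below. The upper bound is proved in Appendix A.

**Theorem 6.1:** For the linear metric, $\ \frac14\log_kH\le F_k(d)\le1+4\lceil\log_kH\rceil$.

**General Metrics.** For the linear metric, $k=\sqrt H$ gives a constant ratio. Other metrics behave differently. Let $K$ be the least distortion of an embedding of the metric $d$ into $\ell_1$, and suppose that every $k$ labels embed into $\ell_1$ with distortion at most $\kappa$.

Finite $\ell_1$ metrics are the non-negative combinations of cuts. LP duality therefore gives weights $q_{ab},w_{ab}\ge0$ on pairs of labels (see [18]) such that

$$q(\partial S)\le w(\partial S)\ \text{ for all }S,\qquad\sum_{\{a,b\}}w_{ab}\,d(a,b)\le1,\qquad\sum_{\{a,b\}}q_{ab}\,d(a,b)=K.$$

Take the complete graph on $\mathcal V=\mathcal L$ with weights $w$, and let

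$$\theta_a(i)=\frac1{2\kappa}\sum_{b\ne a}q_{ab}\big(d(a,i)-d(b,i)+d(a,b)\big).$$

These potentials are non-negative and $\theta_a(a)=0$, so the labeling $f(a)=a$ has energy at most 1. For any labeling $g$, we group the two terms belonging to each pair and apply the triangle inequality twice:

$$\sum_a\theta_a(g(a))\ \ge\ \frac K\kappa-\frac1\kappa\sum_{\{a,b\}}q_{ab}\,d(g(a),g(b)).\tag{4}$$

Equality holds for constant labelings, so they all have energy $K/\kappa$.

If $g$ uses at most $k$ labels, there is an $\ell_1$ metric $\sigma$ on them with $\sigma\le d\le\kappa\sigma$. Then

$$\frac1\kappa\sum q_{ab}\,d(g(a),g(b))\le\sum q_{ab}\,\sigma(g(a),g(b))\le\sum w_{ab}\,\sigma(g(a),g(b))\le\sum w_{ab}\,d(g(a),g(b)).$$

With (4), this gives $Q(g)\ge K/\kappa$. The MRF is $k$-locked, and so $F_k(d)\ge K/\kappa$.

Charikar *et al.* [4] prove that for $k<H$ there is an $H$-point metric in which every $k$ points embed into $\ell_1$ with distortion $3/2$, while the whole metric requires distortion $\Omega(\log(H/k))$. We conclude the following.

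**Theorem 6.2:** For $2\le k<H$ there is a metric on $H$ labels with $F_k(d)=\Omega(\log(H/k))$.

Thus, for fixed $\varepsilon>0$, even exact fusion of $H^{1-\varepsilon}$ labelings at a time improves the $O(\log H)$ bound of [14] by at most a constant factor.

## 7 Discussion

The mixture of HSTs enters hierarchical graph cuts as a design choice. Our results show that, for metrics, its distortion nearly measures the power of binary fusion itself. They also show that the agreement between fusion and the LP relaxation holds in the worst case over metrics, but fails for individual metrics as simple as the line. To do substantially better, an algorithm must leave the class studied here. It may use range moves [15], take proposals from another solver, or accept crossovers that are worse than their inputs.

Two gaps remain. We do not know whether the factor $\log 2D$ in Theorem 5.3 can be removed, or whether the square root in Theorem 5.4 is necessary.

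## Appendix A: The Upper Bounds

Fix an optimal labeling $f^*$, with unary energy $U^*$ and pairwise energy $P^*$. For $A\subseteq\mathcal L$, let $V_A=\{a:f^*(a)\in A\}$ and $b(A)=w(\partial V_A)$. Let $Q_A$ be the energy of the MRF induced on $V_A$. We identify each node of a tree with the set of labels below it. Each leaf $\{i\}$ receives the labeling $\bar i$, and $\sum_iQ_{\{i\}}(\bar i)=U^*$.

**Proof of Theorem 3.2.** Fix a dominating 2-HST $T$. Suppose that the children $A_c$ of a node $A$ have reachable labelings $f_c$ with values in $A_c$. Start with $f=f_1$. Replace $f$ by an optimal crossover of $f$ and some $f_c$ for as long as this lowers the energy. The final $f$ is reachable and takes values in $A$.

Changing $f$ to $f_c$ on $V_{A_c}$ does not lower the energy. Hence $Q_{A_c}(f)$, plus the cost of $f$ on the edges leaving $V_{A_c}$, is at most $Q_{A_c}(f_c)+\mathrm{diam}(A)\,b(A_c)$. Summing over $c$ gives

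$$Q_A(f)\le\sum_cQ_{A_c}(f_c)+\mathrm{diam}(A)\sum_cb(A_c).$$

The diameter of $A$ is at most 4 times the length of the tree edges directly below $A$. An MRF edge $\{a,a'\}$ counts in $b(A_c)$ exactly when the tree edge above $A_c$ lies on the path from $f^*(a)$ to $f^*(a')$. The labeling at the root therefore has energy at most

$$U^*+4\sum w_{aa'}\,d^T(f^*(a),f^*(a')).$$

Averaging over $T$ proves the theorem. ∎

**Proof that $D(d)\le16\Lambda$ in Theorem 4.3.** Let $2^m\ge H$, and choose $z$ uniformly from $\{0,\dots,2^m-1\}$. At level $t=0,\dots,m$, partition the labels by the value of $\lfloor(i+z)/2^t\rfloor$. For $i\ne j$, put $u(i,j)=\psi(2^{t+1})$, where $t$ is the highest level that separates them. This is a dominating ultrametric.

Let $\ell=|i-j|$ and $t_0=\lfloor\log_2\ell\rfloor$. Level $t_0$ always separates the pair. Level $t_0+s$ does so with probability at most $\ell/2^{t_0+s}\le2^{1-s}$. Hence

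$$\mathbb E\,u(i,j)\le\sum_{s\ge0}2^{1-s}\psi(2^{s+1}\ell)\le4\Lambda\,\psi(\ell),$$

and Observation 3.1 applies. ∎

**Proof of the upper bound in Theorem 6.1.** Use the same shifted partitions in base $k$, with $m=\lceil\log_kH\rceil$. Level $m$ has at most two blocks, and we place a root above them. At each node $A$, let $f$ be an optimal crossover of the at most $k$ labelings $f_c$ of its children.

Compare $f$ with the crossover that equals $f_c$ on each $V_{A_c}$ and equals $f$ outside $V_A$. By the triangle inequality,

$$Q_A(f)\le\sum_cQ_{A_c}(f_c)+P^*_A+\sum_c\mathrm{diam}(A_c)\,b(A_c)+\mathrm{diam}(A)\,b(A),$$

where $P_A^*$ is the cost under $f^*$ of the edges joining different sets $V_{A_c}$. The labeling at the root thus has energy at most $Q(f^*)+2\sum_A\mathrm{diam}(A)\,b(A)$.

The root and the leaves contribute nothing to this sum. At level $t\in\{1,\dots,m\}$ the diameters are less than $k^t$, and $\mathbb E\sum_Ab(A)\le2P^*/k^t$. Some shift therefore gives energy at most $Q(f^*)+4mP^*$. ∎

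## Appendix B: Proof of Theorem 5.2

Write $B(a,r)$ for the closed ball of radius $r$ around $a$. Property (R1) has two consequences.

First, $\phi_a$ vanishes on every arc whose tail comes after $a$. Indeed, the last such tail with positive outflow would have no inflow.

Second, the net outflow of $\phi_a$ from a set $B\subseteq\mathcal L$ is at most 0 if $a\notin B$. Since the net outflow from $\mathcal L$ is 1, the net outflow from $B$ is at least 1 if $a\in B$.

Let $\delta(x)$ be the distance from $x$ to the set of earlier labels, with $\delta(o)=\infty$. An arc with tail $x$ has length at least $\delta(x)$. In the farthest-first order $\delta$ is non-increasing, so $N_r=\{x:\delta(x)>r\}$ is an initial segment. Its points are more than $r$ apart, and every label is within distance $r$ of it.

**Step 1: Short arcs carry little flow.** Given $a$, choose $x\in N_r$ with $d(a,x)\le r$. The flow $\phi_x$ vanishes on arcs with tails outside $N_r$. By (R2),

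$$\sum_{e:\ \mathrm{tail}(e)\notin N_r}d(e)\,\phi_a(e)\le Cr.\tag{5}$$

This sum includes all arcs of length at most $r$. In particular, the arcs with $c_R(e)=0$ satisfy

$$\sum_{e:\ c_R(e)=0}d(e)\,\phi_a(e)\le R/4.\tag{6}$$

**Step 2: The amount of flow in a ball.** Define the non-decreasing function

$$m_a(r)=\sum_{e:\ \mathrm{tail}(e)\in B(a,r)}\min\{d(e),r\}\,\phi_a(e).$$

We claim that

$$r\le m_a(r)\le4Cr.\tag{7}$$

For each $t\in[0,r)$, at least one unit of $\phi_a$ leaves $B(a,t)$. An arc leaves $B(a,t)$ only if its tail lies in $B(a,r)$, and it does so for a set of such $t$ of measure at most $\min\{d(e),r\}$. Integrating over $t$ gives the lower bound.

For the upper bound, tails outside $N_{2r}$ contribute at most $2Cr$ by (5). The ball $B(a,r)$ contains at most one point $x$ of $N_{2r}$. If $x=o$, its outflow is 1. Otherwise choose $y\prec x$ with $d(x,y)=\delta(x)>2r$. Since $\phi_y$ has no outflow at $x$, (R2) gives

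$$\delta(x)\cdot(\text{outflow of }\phi_a\text{ at }x)\le C\,d(a,y)\le\tfrac32C\,\delta(x).$$

In both cases $x$ contributes at most $\frac32Cr$, which proves (7).

**Step 3: The clusters are small.** We claim that

$$d(a,b)\ge R\quad\Longrightarrow\quad\eta_R(a,b)\ge R/2.\tag{8}$$

For $t\in[0,R)$, the ball $B(a,t)$ contains $a$ but not $b$. The net outflow of $\phi_a-\phi_b$ from it is therefore at least 1. Integration gives

$$\sum_e\min\{d(e),R\}\,|\phi_a(e)-\phi_b(e)|\ge R.$$

By (6), the arcs with $c_R(e)=0$ contribute at most $R/2$ to this sum. This proves (8).

The function $\eta_R$ is a pseudo-metric, so

$$\rho_a(x)\le d(a,x),\qquad|\rho_a(x)-\rho_b(x)|\le4\eta_R(a,b).\tag{9}$$

Suppose that $\rho_a(x)<2R$. The minimizing $y$ then has $d(y,x)<2R$ and $\eta_R(a,y)<R/2$, so $d(a,y)<R$ by (8). Thus

$$\rho_a(x)<2R\quad\Longrightarrow\quad d(a,x)<3R.\tag{10}$$

Labels that pick the same sample are within $3R$ of its tail, so clusters at scale $R$ have diameter less than $6R$.

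The function $u$ is an ultrametric, since a scale that separates $a$ from $b$ separates any third label from at least one of them. If $R$ is the largest scale that separates $a$ and $b$, then they share a cluster at scale $4R$. Hence $d(a,b)<24R=u(a,b)$, and $u$ dominates $d$.

**Step 4: The probability of separation.** Let $\mu_a(t)$ be the measure of $A_a(t)$, which is non-decreasing in $t$. By (6), (7), (9) and (10), every $t\in[R,2R)$ satisfies

$$\tfrac34R\ \le\ \tfrac34m_a(R)\ \le\ m_a(R)-R/4\ \le\ \mu_a(t)\ \le\ m_a(4R).\tag{11}$$

In particular, every label picks a sample almost surely. Given $t$, two labels $a,b$ are separated exactly when the first sample in $A_a\cup A_b$ misses $A_a\cap A_b$. This has probability at most

$$\frac{|A_a\setminus A_b|}{\mu_a(t)}+\frac{|A_b\setminus A_a|}{\mu_b(t)},\tag{12}$$

where $|\cdot|$ denotes the measure on $\Omega$.

Put $h=4\eta_R(a,b)$. By (9), a point $(e,z)\in A_a\setminus A_b$ satisfies either $\phi_b(e)\le z<\phi_a(e)$ or $t-h<\rho_a(\mathrm{tail}(e))\le t$. By (11), points of the first kind contribute at most $\frac43\eta_R(a,b)/R$ to the two terms of (12) together.

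Points of the second kind contribute at most $1-\mu_a(t-h)/\mu_a(t)$ to the first term. For $t<R+h$ we bound this by 1. For $t\ge R+h$ we bound it by $\ln\mu_a(t)-\ln\mu_a(t-h)$. Put

$$G_a(R)=\ln\frac{m_a(4R)}{m_a(R)}\ \ge0.$$

If $h<R$, then (11) gives

$$\int_{R+h}^{2R}\big(\ln\mu_a(t)-\ln\mu_a(t-h)\big)\,dt=\int_{2R-h}^{2R}\ln\mu_a-\int_R^{R+h}\ln\mu_a\le h\big(\ln\tfrac43+G_a(R)\big).$$

The average contribution over $t$ is therefore at most $\frac hR\big(1+\ln\frac43+G_a(R)\big)$. The same bound is trivial if $h\ge R$. Adding the corresponding bound for $b$, we obtain

$$R\cdot\Pr[\text{scale }R\text{ separates }a,b]\ \le\ \eta_R(a,b)\,\big(12+4G_a(R)+4G_b(R)\big).\tag{13}$$

**Step 5: Summing over scales.** Fix an arc $e$ other than the exit arc. We claim that, for every label $a$,

$$\sum_Rc_R(e)\big(1+G_a(R)\big)=O(\log2C)\,d(e).\tag{14}$$

Consider first the scales $R\le d(e)$. Here $c_R(e)\le R$, and these scales sum to at most $\frac43d(e)$. Moreover, $G_a(R)\le\ln(16C)$ by (7).

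The only other scales with $c_R(e)>0$ satisfy $d(e)<R<4C\,d(e)$. There are $O(\log2C)$ of them, and each has $c_R(e)=d(e)$. If they run from $R_1$ to $R_2$, their values $G_a(R)$ telescope. By (7), the sum is

$$\ln\frac{m_a(4R_2)}{m_a(R_1)}\le\ln\frac{16CR_2}{R_1}\le\ln(64C^2).$$

This proves (14). Finally, (13), (14) and (R2) give

$$\begin{aligned}\mathbb E\,u(a,b)&\le24\sum_RR\cdot\Pr[\text{scale }R\text{ separates }a,b]\\
&\le O(\log2C)\sum_ed(e)\,|\phi_a(e)-\phi_b(e)|\\
&\le O(C\log2C)\,d(a,b).\end{aligned}$$

Observation 3.1 completes the proof. ∎
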